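# Splitting the Difference: Exact Independent Perturbations for Tsallis-Regularized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsallis entropy is the standard regularizer behind optimal bandit algorithms. Kim and Tewari (2019) showed that its policy cannot be obtained by perturbing the scores of four or more arms, and suggested that with two arms it arises from i.i.d. noise of Fréchet type. Whether such noise exists has remained open (Lee et al., 2025). We prove that it does, for every Tsallis exponent in $(0,1)$ and for the log-barrier. The noise is a symmetric Gaussian scale mixture with polynomial tails. It exists because the Tukey lambda laws with shape in $[-1,0)$ are infinitely divisible, which we prove. With three arms no independent noise works, so the question is settled for every number of arms. For general separable regularizers, we show that Shannon entropy is the only one with an i.i.d. representation on four or more arms, and we give a second example on three arms.

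## 1 Introduction

Regularization and perturbation are the two standard ways to randomize a greedy choice in online learning. Follow-the-Regularized-Leader (FTRL) subtracts a convex penalty from the expected score. Follow-the-Perturbed-Leader (FTPL) adds noise to each score, usually i.i.d., and takes the maximum. Shannon entropy and Gumbel noise give exactly the same policy, and a recurring question is how far this correspondence extends (Hofbauer and Sandholm, 2002; Abernethy et al., 2016). The case of greatest interest is Tsallis entropy, which gives minimax bandit regret (Audibert and Bubeck, 2009; Abernethy et al., 2015) and best-of-both-worlds guarantees (Zimmert and Seldin, 2021).

Kim and Tewari (2019, Theorem 8) ruled out an exact perturbation for four or more arms. For two arms they argued heuristically that the policy corresponds to i.i.d. noise of Fréchet type, that is, with a polynomial tail. Such noise was later shown to achieve optimal regret (Honda et al., 2023), but the correspondence itself was left unproved. Lee et al. (2025, Section 5) record it as a conjecture. They show that a solution, if one exists, must have a Fréchet-type tail, and they give numerical evidence for a symmetric solution at exponent $1/2$.

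This paper proves the conjecture for every exponent and closes the remaining case of three arms.

**Contributions.**

1. An exact characterization (Theorem 3.1): the Tsallis and log-barrier policies are generated by independent noise if and only if there are two arms. In that case there is a unique symmetric i.i.d. solution, and we identify its characteristic function and its tails.
2. A sharp threshold for other regularizers: on four or more arms, a separable regularizer has an i.i.d. representation only if it is Shannon entropy (Theorem 4.1). On three arms, log-chi-square noise represents a different one (Proposition 4.2).

## 2 Regularization, Perturbation, and the Cost of Independence

With two arms, only the difference $Z_1-Z_2$ of the perturbations matters. A regularizer prescribes the law of this difference, and dependent noise can always supply it. The i.i.d. requirement is much stronger: the prescribed characteristic function must equal $|\psi|^2$ for another characteristic function $\psi$. This already fails for the quadratic regularizer, whose difference law is uniform (Jain et al., 2026).

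For Tsallis entropy with exponent $1-a$, the prescribed difference is

$$D=U^{-a}-(1-U)^{-a},\qquad U\sim\mathrm{Unif}(0,1). \tag{1}$$

Up to scale, this is the Tukey lambda law with shape $-a$. In general its density has no closed form. For $a<1$ its characteristic function $\chi$ has zero slope at the origin, so Pólya's convexity criterion cannot show that $\sqrt\chi$ is a characteristic function.

There is, however, a product structure one step away. If $S$ is an independent Gamma$(2)$ variable, then $SU$ and $S(1-U)$ are independent exponentials, so $S^{-a}D$ is a difference of i.i.d. Fréchet variables. Removing the factor $S^{-a}$ amounts to inverting a Laplace transform. Inversion does not preserve positivity, but we can follow the real zeros of the functions involved. That is enough to control the phase of $\chi$ on the imaginary axis, and the phase gives infinite divisibility.

## 3 From Fréchet Laws to the Tsallis Policy

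### 3.1 Policies and representations

A **separable regularizer** is a continuous, strictly convex function $c$ on $(0,1]$, with $c(0)=c(0+)$ possibly infinite. For scores $q\in\mathbb R^K$, its **value** is

$$V(q)=\max_{p\in\Delta_K}\ \sum_i\big(p_iq_i-c(p_i)\big),$$

where $\Delta_K$ is the probability simplex. Its **policy** $p(q)=\nabla V(q)$ is the unique maximizer. A random vector $Z\in\mathbb R^K$ **represents** $c$ on $K$ arms if

$$p_i(q)=\Pr(q_i+Z_i>q_j+Z_j\text{ for all }j\ne i)\quad\text{for all }q\text{ and }i.$$

Allowing a tie-breaking rule adds nothing, because $p$ is continuous. Sending some scores to $-\infty$ removes those arms on both sides of the identity. Every subvector of $Z$ therefore represents $c$ on the corresponding smaller menu.

For $a\in(0,1]$ put $\alpha=1/a$, and let $c_a'(p)=-p^{-a}$. For $a<1$ this is the Tsallis regularizer with exponent $1-a$, and for $a=1$ it is the log-barrier. Multiplying a regularizer by a positive constant only rescales the noise.

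With two arms, the optimality condition is $q_2-q_1=p_1^{-a}-(1-p_1)^{-a}$, so $p_1(q)=\Pr(D>q_2-q_1)$. Thus $Z$ represents $c_a$ exactly when $Z_1-Z_2$ has the law of $D$. We write $\chi(t)=\chi_a(t)=\mathbb E e^{itD}$.

### 3.2 Analytic tools

We use five known facts. For (F1)–(F3), see Schilling et al. (2012, Chapters 1, 3, 5 and 6).

**(F1)** The completely monotone functions on a half-line are the Laplace transforms of positive measures. They are closed under sums, products and finite pointwise limits. If $f>0$ and $f'$ is completely monotone, so is $f^{-\gamma}$ for $\gamma>0$.

**(F2)** If $N$ is holomorphic with $\operatorname{Im}N\ge0$ on the upper half-plane, then

$$N(\sigma)=b_0+b_1\sigma+\int_{\mathbb R}\Big(\frac1{\nu-\sigma}-\frac{\nu}{1+\nu^2}\Big)\mu(d\nu),$$

where $b_0\in\mathbb R$, $b_1\ge0$, $\mu\ge0$ and $\int(1+\nu^2)^{-1}d\mu<\infty$. On an open interval across which $N$ is meromorphic and real, $\mu$ consists of one atom at each pole.

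**(F3)** Let $\Psi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\Psi(0+)=0$ and $\operatorname{Im}\Psi\ge0$ on the upper half-plane. Then for every $r>0$, $e^{-r\Psi}$ is the Laplace transform of a probability law on $[0,\infty)$.

**(F4)** Let $f$ be bounded and holomorphic on the upper half-plane, and let $g_1,g_2$ be holomorphic and zero-free there, with bounded arguments. If the boundary values of $fg_1/g_2$ have modulus at most one almost everywhere, then $|fg_1/g_2|\le1$ throughout. This is Smirnov's maximum principle, since $g_1$ and $g_2$ are outer (Garnett, 2007, Chapter II).

**(F5)** For $a\le1$, the law with distribution function $v(s)=e^{-s^{-a}}$ is a weak limit of finite convolutions of gamma laws. This holds because its density is hyperbolically completely monotone (Bondesson, 1992, Chapter 5).

We also need Laplace inversion for functions that grow. Call $M$ **admissible** if it is holomorphic on $\mathbb C\setminus(-\infty,0]$ and $|M(\sigma)|\le C\exp(C|\sigma|^{2/3})$ for $|\arg\sigma|\le3\pi/4$, $|\sigma|\ge1$. Define

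$$[M](s)=\frac1{2\pi i}\int_{\mathcal H}e^{\sigma s}M(\sigma)\,d\sigma,\qquad s>0,$$

where $\mathcal H=\{\sigma_*+re^{\pm3\pi i/4}:r\ge0\}$ is oriented upward. The result does not depend on the vertex $\sigma_*>0$. It is real-analytic in $s$, and $[\sigma M]=[M]'$. It is real if $M(\bar\sigma)=\overline{M(\sigma)}$.

If $M$ is also the Laplace transform of a continuous function $g$ of polynomial growth, then $[M]=g$. Indeed, $e^{\sigma s}M(\sigma)$ is bounded on $\mathcal H$ and on the line $\operatorname{Re}\sigma=\sigma_*$. By Phragmén–Lindelöf it is bounded between them. The usual inversion integral for $\sigma^{-2}M$ can therefore be moved to $\mathcal H$, and we differentiate twice.

### 3.3 Main result

**Theorem 3.1 (Tsallis Representation).** *Let $a\in(0,1]$ and $K\ge2$. Independent noise can represent $c_a$ on $K$ arms if and only if $K=2$. More precisely:*

**(i)** *$\chi>0$ on $\mathbb R$, and for every $r>0$, $\chi^r$ is the characteristic function of a Gaussian scale mixture.* (infinite divisibility)

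**(ii)** *I.i.d. noise with characteristic function $\sqrt\chi$ represents $c_a$ on two arms. It is the only symmetric i.i.d. solution, and $\Pr(Z_1>x)\sim\frac12x^{-1/a}$ as $x\to\infty$.* (two arms)

**(iii)** *For $K\ge3$, no independent noise represents $c_a$, whether or not it is identically distributed.* (three or more arms)

*Proof.* Steps 1–5 prove (i), and Steps 6 and 7 prove (ii) and (iii). Step 3 uses a lemma on real zeros, which is proved in Section 3.4 from Steps 1 and 2.

**Step 1 (The Fréchet transform).** For $\gamma>0$ and $\operatorname{Re}z\ge0$, let

$$L_\gamma(z)=\int_0^\infty\exp(-r-zr^{-\gamma})\,dr,\qquad L=L_a .$$

To continue $L_\gamma$, let the path leave the origin along $\arg r=(\arg z)/\gamma$, follow the unit circle to $1$, and proceed to $+\infty$. This defines $L_\gamma$ on the Riemann surface of the logarithm, where all its arguments will be read. We have $L_\gamma(\bar z)=\overline{L_\gamma(z)}$.

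Put $W_\gamma(x)=\sum_{j\ge1}x^j/(j!\,\Gamma(\gamma j))$. We claim that

$$L(ze^{i\pi})-L(ze^{-i\pi})=2\pi i\,W_\alpha(-z^\alpha),\qquad L(ze^{i\pi a})-L(ze^{-i\pi a})=2\pi i\,W_a(-z). \tag{2}$$

It suffices to take $z>0$. The first difference is the integral of $e^{-r+zr^{-a}}$ over a loop that leaves $0$ at angle $\pi/a$ and returns at angle $-\pi/a$. The substitution $y=zr^{-a}$ turns this loop into Hankel's contour, so

$$\int r^{j-1}e^{zr^{-a}}dr=-\frac{2\pi i\,z^{\alpha j}}{j\,\Gamma(\alpha j)}.$$

Expanding $e^{-r}$ gives the first identity, and this calculation is valid for every $a>0$. For independent standard exponentials $X,X'$ we have $L_a(z)=\Pr(X'X^a>z)=L_\alpha(z^\alpha)$. The second identity is thus the first one applied to $L_\alpha$.

*A factorization.* Let $y_0=\min_{r>0}(r+r^{-a})$. For $y>y_0$, let $r_-(y)<r_+(y)$ be the solutions of $r+r^{-a}=y$. Then $r_-$ and $d=y-r_+$ are the smaller solutions of

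$$r=(y-r)^{-\alpha}\qquad\text{and}\qquad d=(y-d)^{-a},$$

respectively. Iterating either equation from $0$ gives a sequence increasing to its smaller solution. By (F1), every iterate is completely monotone on $(y_0,\infty)$. Hence so are $r_-$, $d$, and $r_+'-r_-'=1-d'-r_-'$.

Write $(r_+'-r_-')(y)=\int e^{-\kappa(y-y_0)}m(d\kappa)$ with $m\ge0$ on $[0,\infty)$. For $x>0$,

$$L(x^{1+a})=x\int_0^\infty e^{-x(r+r^{-a})}dr=e^{-y_0x}B(x),\qquad B(x)=\int\frac{x}{x+\kappa}\,m(d\kappa). \tag{3}$$

This identity extends to $|\arg x|<\pi$. There the argument of $x/(x+\kappa)$ lies between $0$ and $\arg x$, so $B$ is zero-free with bounded argument. On each closed subsector, $|x+\kappa|$ is at least a constant times $|x|+\kappa$. It follows that $B(x)=O(1+|x|)$ there, and that $B(x)\to1$ as $x\to0$. Consequently $L$ has no zeros in $|\arg z|<(1+a)\pi$, and on closed subsectors

$$|L(z)|\le C\exp\big(C|z|^{1/(1+a)}\big),\qquad L(z)\to1\text{ as }z\to0. \tag{4}$$

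**Step 2 (A Nevanlinna function).** On $\mathbb C\setminus(-\infty,0]$ define $L_\pm(\sigma)=L(e^{\pm i\pi}\sigma^a)$. Both functions are admissible and zero-free. We show that $\Theta=L_-/L_+$ satisfies $|\Theta|<1$ on the upper half-plane.

For $\arg\sigma\in(0,\pi)$, equation (3) gives

$$\Theta=e^{-y_0(x_--x_+)}\frac{B(x_-)}{B(x_+)},\qquad x_\pm=|\sigma|^{a/(1+a)}\exp\Big(i\,\frac{\pm\pi+a\arg\sigma}{1+a}\Big).$$

Since $\operatorname{Re}x_-\ge\operatorname{Re}x_+$, the exponential factor is bounded. So $\Theta$ has the form required by (F4).

On the positive axis $L_-=\overline{L_+}$, and $|\Theta|=1$. At $\sigma=\lambda e^{i\pi}$ with $\lambda>0$, apply the two identities in (2) at $z=\lambda^ae^{i\pi a}$ and $z=\lambda^ae^{i\pi}$, respectively:

$$L_+-L_-=2\pi i\,W_\alpha(\lambda),\qquad L_+-\overline{L_-}=2\pi i\,W_a(\lambda^a).$$

The real parts of $L_+$ and $L_-$ therefore agree, and

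$$|L_+|^2-|L_-|^2=4\pi^2\,W_\alpha(\lambda)\,W_a(\lambda^a)>0.$$

Thus $|\Theta|<1$ on the negative axis. By (F4) and the ordinary maximum principle, $|\Theta|<1$ on the upper half-plane.

By (2), $L_+-L_-=2\pi i\,W_\alpha(-\sigma)$. Hence the real entire function $W_\alpha(-\sigma)$ has no non-real zeros. It is positive for $\sigma<0$ and has order $1/(1+\alpha)\le1/2$. Hadamard's theorem gives

$$W_\alpha(-\sigma)=-\frac{\sigma\,\Pi(\sigma)}{\Gamma(\alpha)},\qquad \Pi(\sigma)=\prod_{k\ge1}\Big(1-\frac\sigma{\sigma_k}\Big),\qquad 0<\sigma_1\le\sigma_2\le\cdots.$$

Every subproduct of $\Pi$ is bounded in modulus by $\Pi(-|\sigma|)$, and so is admissible.

Now set

$$N=i\,\frac{1+\Theta}{1-\Theta}=\frac{L_++L_-}{2\pi W_\alpha(-\sigma)}.$$

This function has positive imaginary part on the upper half-plane. It is real and meromorphic on $(0,\infty)$, with a pole at each $\sigma_k$, because $L_+=L_-\ne0$ there. Its measure $\mu$ in (F2) is therefore supported on $\Sigma=(-\infty,0]\cup\{\sigma_k:k\ge1\}$, and $\mu(\{\sigma_1\})>0$. We record that

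$$L_+(\sigma)=-\frac{\pi}{\Gamma(\alpha)}\,\sigma\,\Pi(\sigma)\big(N(\sigma)+i\big). \tag{5}$$

**Step 3 (The phase on the imaginary axis).** For $t,\sigma>0$, the change of variables $(s,U)\mapsto(sU,s(1-U))$ gives

$$\int_0^\infty e^{-\sigma s}s\,\chi(ts^{-a})\,ds=M_t(\sigma):=\sigma^{-2}L(e^{-i\pi/2}t\sigma^a)\,L(e^{i\pi/2}t\sigma^a).$$

By (4), $M_t$ is admissible, so $s\chi(ts^{-a})=[M_t](s)$. For $\sigma\in\mathcal H$ and $|\arg t|\le\pi/2$, both inputs of $L$ have argument at most $\pi+3\pi a/4$ in absolute value. This is less than $(1+a)\pi$. The formula $\chi(t)=[M_t](1)$ therefore continues $\chi$ holomorphically to a sector slightly wider than the right half-plane. Dominated convergence gives $\chi(t)\to1$ as $t\to0$ in that sector.

Let $\hat v(\sigma)=\sigma^{-1}L(\sigma^a)$, which is the Laplace transform of $v(s)=e^{-s^{-a}}$. Taking $t=i$ and using (5),

$$s\,\chi(is^{-a})=-\frac\pi{\Gamma(\alpha)}\big(R(s)+iE(s)\big),\qquad E=[\hat v\,\Pi],\quad R=[\hat v\,\Pi N]. \tag{6}$$

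Both $E$ and $R$ are real. For $\nu\in\Sigma$ put $E_\nu=[\hat v\,\Pi/(\sigma-\nu)]$.

Choose the vertex of $\mathcal H$ in $(0,\sigma_1)$. For $\sigma\in\mathcal H$ and $\nu\in\Sigma$, the distance $|\nu-\sigma|$ is then at least a constant times $1+|\nu|$. The kernel in (F2) is accordingly $O\big((1+|\sigma|)/(1+\nu^2)\big)$, and Fubini's theorem gives

$$R=b_0E+b_1E'-\int_\Sigma\Big(E_\nu+\frac{\nu E}{1+\nu^2}\Big)\mu(d\nu).$$

Lemma 3.3 states that $E(s)\to1$ as $s\to\infty$, and that at each zero $s_0$ of $E$,

$$E_\nu(s_0)E'(s_0)\le0\quad\text{for all }\nu\in\Sigma,\quad\text{strictly if }\nu\ne0. \tag{7}$$

Since $b_1\ge0$ and $\mu(\{\sigma_1\})>0$, we obtain $R(s_0)E'(s_0)>0$.

In particular $R$ and $E$ have no common zero, so $\chi$ has no zero on the imaginary axis. Let $\vartheta(\tau)$ be the continuous argument of $\chi(i\tau)$, with $\vartheta(0)=0$. By (6) and $E(\infty)=1$, we have $\vartheta(\tau)<0$ for small $\tau>0$. At a zero of $E$, the argument of $R+iE$ has derivative $E'/R>0$ in $s$. As $\tau=s^{-a}$ is decreasing in $s$, this says that $\vartheta'(\tau)<0$ whenever $\tau>0$ and $\vartheta(\tau)\in\pi\mathbb Z$. So $\vartheta$ cannot return to zero:

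$$\vartheta(\tau)<0\quad\text{for all }\tau>0. \tag{8}$$

**Step 4 (Behavior at infinity).** Write $U=1/(1+e^{2w})$. Then $w$ has density $\frac12\operatorname{sech}^2w$, and

$$D(w)=2(2\cosh w)^a\sinh(aw).$$

This function is holomorphic off the slits $\pm i[\pi/2,\infty)$, and $D(-\bar w)=-\overline{D(w)}$. On $\operatorname{Re}w>0$ it has the logarithm

$$\ell(w)=2aw+a\log(1+e^{-2w})+\log(1-e^{-2aw}),\qquad \ell'(w)=a(\tanh w+\coth aw).$$

Since $\operatorname{Re}\ell'>0$, for each $\xi>0$ the function $\theta\mapsto\operatorname{Im}\ell(\xi+i\theta)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $\theta(\xi)$ be the point where it equals $\pi/2$. Then $D(\xi+i\theta(\xi))=iy(\xi)$ with $y(\xi)>0$. As $\xi\to\infty$,

$$\theta(\xi)=\frac\pi{4a}+O(e^{-2a\xi}),\qquad\log y(\xi)=2a\xi+O(e^{-2a\xi}), \tag{9}$$

and the derivatives of the error terms obey the same bounds. Because $D'\ne0$ on $\operatorname{Re}w>0$, we have $y'>0$ on $(0,\infty)$.

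Near $\xi=0$, consider the analytic function $\xi^{-1}\operatorname{Re}D(\xi+i\theta)$, which is even in $\xi$. At $\xi=0$ it equals

$$D'(i\theta)=2^{1+a}a\,(\cos\theta)^{a-1}\cos((1+a)\theta).$$

This has a simple zero at $\theta_0=\pi/(2+2a)<\pi/2$, and $\operatorname{Im}\ell(w)\to\pi/2$ as $w\to i\theta_0$. By the implicit function theorem, $\theta$ and $y$ extend to even analytic functions on $\mathbb R$, with $\theta(0)=\theta_0$. Moreover $y_*:=y(0)>0$ and $y''(0)=|D''(i\theta_0)|>0$.

Between the real axis and the graph of $\theta$ we have $\operatorname{Im}D\ge0$, and this region avoids the slits. For $t>0$, Cauchy's theorem therefore gives

$$\chi(t)=\int_{\mathbb R}e^{-ty(\xi)}A(\xi)\,d\xi,\qquad A(\xi)=\tfrac12\operatorname{sech}^2\!\big(\xi+i\theta(\xi)\big)\big(1+i\theta'(\xi)\big). \tag{10}$$

By continuation, (10) holds for all $\operatorname{Re}t\ge0$.

Use the smooth coordinate $u=\operatorname{sign}(\xi)\sqrt{y-y_*}$, and write $A\,d\xi=(A_0e^{-u^2}+uA_1(u))\,du$. Here $A_0>0$ is a constant and $A_1$ is smooth. By (9), $A_1$ vanishes at infinity and $A_1'$ is integrable. One integration by parts yields

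$$e^{ty_*}\chi(t)=A_0\sqrt{\frac\pi{1+t}}+\frac1{2t}\int_{\mathbb R}e^{-tu^2}A_1'(u)\,du=A_0\sqrt{\frac\pi{1+t}}+O(|t|^{-1}). \tag{11}$$

The estimate is uniform on $\operatorname{Re}t\ge0$. All the functions above depend smoothly on $a$, and (9) is uniform for $a$ in compact subsets of $(0,1]$. Hence (11) is uniform on such sets too.

**Step 5 (Infinite divisibility).** We first show that $\chi$ has no zeros in the right half-plane. Fix $a_0\in(0,1]$ and let $a$ range over $[a_0,1]$. By (10), $\chi_a(t)$ is jointly continuous in $(a,t)$. By (11), there is a $T$ such that none of these functions vanishes on $\{\operatorname{Re}t\ge0,\ |t|\ge T\}$. By Step 3, none vanishes on the imaginary axis. The argument principle shows that the number of zeros in the half-disc of radius $T$ does not depend on $a$.

At $a=1$ we have $\theta\equiv\pi/4$, $y=2\cosh2\xi$ and $A=(1+i\sinh2\xi)^{-1}$. Then (10) becomes

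$$\chi_1(t)=\int_1^\infty\frac{e^{-2tx}}{x^2\sqrt{x^2-1}}\,dx .$$

The weight $x^{-2}(x-1)^{-1/2}(x+1)^{-1/2}$ is completely monotone on $(1,\infty)$. So $e^{2t}\chi_1(t)$ is a positive mixture of the functions $(2t+\kappa)^{-1}$ with $\kappa\ge0$, and has positive real part for $\operatorname{Re}t>0$. The number of zeros is therefore zero for every $a$.

We may now define $\Psi(z)=-\log\chi(\sqrt z)$ on $\mathbb C\setminus(-\infty,0]$, with $\Psi(0+)=0$. On the positive axis $\chi$ is real, zero-free and at most one, so $\Psi\ge0$ there.

The harmonic function $\operatorname{Im}\Psi$ extends continuously to the closed upper half-plane. It vanishes on $[0,\infty)$, and at $z=-\tau^2$ it equals $-\vartheta(\tau)$, which is positive by (8). By (11), $\operatorname{Im}\Psi(z)=y_*\operatorname{Im}\sqrt z+O(1)$, so it is bounded below. The minimum principle on the half-plane gives $\operatorname{Im}\Psi\ge0$.

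By (F3), for each $r>0$ there is a variable $S_r\ge0$ with $\mathbb Ee^{-zS_r}=e^{-r\Psi(z)}$. If $Y$ is an independent standard normal, then $\sqrt{2S_r}\,Y$ has characteristic function $e^{-r\Psi(t^2)}=\chi(t)^r$. This proves (i).

**Step 6 (Two arms).** Let $Z_1,Z_2$ be independent with characteristic function $\sqrt\chi$. Their difference has characteristic function $\chi$, so they represent $c_a$. Any symmetric i.i.d. solution has a real, continuous characteristic function whose square is $\chi>0$, so it is this one.

Let $\bar G(x)=\Pr(Z_1>x)$. By (1), $\Pr(D>x)\sim x^{-\alpha}$, and by symmetry $Z_1+Z_2$ has the law of $D$. For $0<\varepsilon<1/2$,

$$2\bar G((1+\varepsilon)x)\Pr(|Z_1|\le\varepsilon x)\le\Pr(D>x)\le2\bar G((1-\varepsilon)x)+\bar G(\varepsilon x)^2 .$$

Letting $x\to\infty$ and then $\varepsilon\to0$, the left inequality gives $\limsup x^\alpha\bar G(x)\le\frac12$. The squared term is then negligible, and the right inequality gives $\liminf x^\alpha\bar G(x)\ge\frac12$. This proves (ii).

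**Step 7 (Three arms).** Suppose independent $Z_1,Z_2,Z_3$ represent $c_a$. Give arm 1 score $0$ and the others score $-x$. When $k\in\{1,2\}$ of the inferior arms are present, each has probability $\rho_k$, where

$$\rho_k^{-a}-(1-k\rho_k)^{-a}=x .$$

As $x\to\infty$, this gives $\rho_k=(x+1+O(x^{-\alpha}))^{-\alpha}$. Hence $\rho_1-\rho_2=O(x^{-2\alpha-1})$.

Let $F_j=\{Z_j-Z_1>x\}$. Then $\Pr(F_2)=\Pr(F_3)=\rho_1$ and $\Pr(F_2\cup F_3)=2\rho_2$, so

$$\Pr(F_2\cap F_3)=2(\rho_1-\rho_2)=O(x^{-2\alpha-1}).$$

Given $Z_1$, the two events are independent, and both conditional probabilities are nonincreasing in $Z_1$. Chebyshev's association inequality gives $\Pr(F_2\cap F_3)\ge\rho_1^2\sim x^{-2\alpha}$, a contradiction. Restriction to three arms covers every larger $K$. ∎

**Corollary 3.2 (Tsallis-INF as FTPL).** *On two arms, any algorithm that samples from the $c_a$-policy at scores $\eta_tq_t$, with $\eta_t>0$, has the same law of play as the algorithm that selects $\arg\max_i\,(q_{t,i}+Z_{t,i}/\eta_t)$, where the $Z_{t,i}$ are i.i.d. as in (ii).*

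The two algorithms have the same conditional action probabilities after every history, even when scores and learning rates are adaptive. In particular, the two-armed guarantees of Zimmert and Seldin (2021) hold for an i.i.d. FTPL algorithm, with the same loss estimators and the same constants.

### 3.4 The oscillation lemma

It remains to prove the statement used in Step 3. Part 1 of the proof adapts a technique from Kwaśnicki's (2020) work on bell-shaped functions: factor out exponential laws, then count sign changes.

**Lemma 3.3 (Oscillation).** *We have $E(s)\to1$ as $s\to\infty$, and (7) holds at every zero $s_0>0$ of $E$.*

*Proof.* Let $\mathcal C$ be the class of functions $g=[\hat vP/Q]$, where:

- $P$ is a subproduct of $\Pi$ times finitely many factors $1-\sigma/\nu$ with $\nu>0$;
- $Q$ is a finite product of factors $1+\varepsilon\sigma$ with $\varepsilon>0$.

Empty products are allowed. Substituting $\sigma\mapsto\sigma/s$ and using (4) gives $g(s)\to[\sigma^{-1}](1)=1$ as $s\to\infty$. This applies to $E$, and it shows that no member of $\mathcal C$ vanishes identically.

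*Part 1: if $P$ is a polynomial of degree $n$, then $g$ has exactly $n$ sign changes on $(0,\infty)$.*

Here $g=P(\partial_s)v_Q$, where $v_Q$ is $v$ convolved with the exponential laws specified by $Q$. All derivatives of $v_Q$ vanish at $0$. For $\nu>0$, the function $e^{-\nu s}g$ thus vanishes at both $0$ and $\infty$. By Rolle's theorem, applying $\partial_s-\nu$ adds at least one sign change. This gives the lower bound.

For the upper bound, we approximate $v_Q$ by laws with rational transforms. By (F5), we may start from a finite gamma convolution. Its Laplace transform is

$$\prod_i\Big(1+\frac{\sigma}{\kappa_i}\Big)^{-\gamma_i}=\exp\Big(-\int_0^\infty\frac{\sigma\,\varphi(\lambda)}{\lambda(\lambda+\sigma)}\,d\lambda\Big),\qquad\varphi(\lambda)=\sum_{\kappa_i\le\lambda}\gamma_i .$$

We make three modifications, each with arbitrarily small effect on this transform.

1. Add a gamma factor of very large rate, so that $\varphi$ ends at an integer $J\ge n$.
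2. Make $\varphi$ continuous, strictly increasing on an interval $[\lambda_0,\lambda_J]\subset(0,\infty)$, and constant on either side. Define $\lambda_j$ by $\varphi(\lambda_j)=j$.
3. Cut each $[\lambda_j,\lambda_{j+1}]$ into short intervals. On each short interval, replace $\varphi$ by $j$ on a left part and $j+1$ on the rest, keeping its integral.

Inside $(\lambda_j,\lambda_{j+1})$, the new $\varphi$ has jumps $+1,-1,\dots,+1$, and it has no other jumps. The transform is now $\prod_{j=0}^{J-1}T_j$, where $T_j$ is rational and $T_j(0)=1$. The poles and zeros of $T_j$ are simple and alternate on $(-\lambda_{j+1},-\lambda_j)$, beginning and ending with a pole. Each $T_j$ has positive residues, so it is the transform of a mixture of exponentials. We thus obtain distribution functions $\tilde v$ converging to $v_Q$, and $P(\partial_s)\tilde v$ has transform $P\sigma^{-1}\prod_jT_j$.

From each $T_j$ with $j\ge n$, delete the pole factor nearest the origin. The remaining transform vanishes at infinity and has simple poles on $(-\infty,0]$. Two adjacent poles have residues of the same sign if one zero separates them, and of opposite signs if none does. The second case occurs exactly $n$ times, on entering $T_0,\dots,T_{n-1}$. By Descartes' rule for exponential sums, the inverse transform has at most $n$ zeros.

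Restoring a deleted factor replaces a function $f$ by $f_1$, where $f_1(0)=0$ and $(e^{\lambda s}f_1)'=\lambda e^{\lambda s}f$. By Rolle's theorem, this cannot add sign changes. So $P(\partial_s)\tilde v$ has at most $n$ sign changes. These functions converge to $g$ as distributions. If $g$ had $n+1$ sign changes, testing against $n+2$ disjoint bump functions would give a contradiction.

*Part 2: let $g\in\mathcal C$, and let $\nu$ be either positive or a root of $Q$. Put $h=e^{-\nu s}g$. Then $|h|$ has no local minimum at a point where $h\ne0$.*

The function $h$ is analytic and nonconstant. Each local extremum of $h$ is therefore strict, and is a sign change of $h'$.

Suppose first that $P$ has degree $n$. The function $e^{\nu s}h'=(\partial_s-\nu)g$ is a nonzero multiple of a member of $\mathcal C$. By Part 1, it has $n+1$ sign changes if $\nu>0$, and $n$ if $\nu$ is a root of $Q$. Now $h$ vanishes at $0$, at the $n$ sign changes of $g$, and also at $\infty$ if $\nu>0$. The maxima of $|h|$ between these points account for every sign change of $h'$. None is left for a nonzero local minimum.

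For general $P$, truncating the product gives locally uniform approximations to $h$, by dominated convergence. A strict nonzero local minimum of $|h|$ would persist in these approximations, so there is none.

*Part 3: every zero of a member of $\mathcal C$ is simple.*

Suppose some member has a multiple zero at $s_0$. Applying $1-\partial_s$ lowers its order by one and stays within $\mathcal C$. We may therefore assume that $g=[M]$ satisfies $g(s)=b(s-s_0)^2+O(|s-s_0|^3)$ with $b\ne0$.

Put $g_\varepsilon=[M/(1+\varepsilon\sigma)]\in\mathcal C$. Since $|1+\varepsilon\sigma|\ge2^{-1/2}$ on $\mathcal H$, we have $g_\varepsilon=g-\varepsilon g'+\varepsilon^2g''+O(\varepsilon^3)$ near $s_0$. For $s=s_0+\varepsilon x$ with $0\le x\le2$, this gives

$$e^{-s}g_\varepsilon(s)=b\,e^{-s_0}\varepsilon^2\big((x-1)^2+1+O(\varepsilon)\big).$$

For small $\varepsilon$, its modulus has a nonzero local minimum. This contradicts Part 2 with $\nu=1$.

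*Conclusion.* Let $E(s_0)=0$ and $\nu\in\Sigma\setminus\{0\}$. Then $E_\nu$ is a nonzero multiple of a member of $\mathcal C$ to which Part 2 applies with this $\nu$. The function $h=e^{-\nu s}E_\nu$ satisfies $h'=e^{-\nu s}E$. Hence $h'(s_0)=0$ and $h''(s_0)=e^{-\nu s_0}E'(s_0)$.

By Part 3, applied to $E_\nu$ and to $E$, both $h(s_0)$ and $h''(s_0)$ are nonzero. By Part 2, they have opposite signs. Thus $E_\nu(s_0)E'(s_0)<0$. Letting $\nu\uparrow0$ gives the weak inequality at $\nu=0$. ∎

## 4 Beyond Tsallis Entropy

We now ask which other separable regularizers have i.i.d. representations. On four or more arms there is only one (Section 4.1), and the number four is sharp (Section 4.2).

### 4.1 Four arms force Shannon entropy

**Theorem 4.1 (Uniqueness).** *Let $K\ge4$. A separable regularizer $c$ is represented by i.i.d. noise on $K$ arms if and only if $c(p)=\eta\,p\log p$ for some $\eta>0$, up to an affine function. The noise is then Gumbel with scale $\eta$.*

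No density, moment or differentiability assumption is needed. The proof compares the values of related menus. Pitis (2026) uses comparisons of this kind, with actions removed by sending their scores to $-\infty$, to derive Shannon entropy from independence of irrelevant alternatives (IIA). We do not assume IIA.

*Proof.* Sufficiency is the Gumbel-max identity. For necessity, restrict to four arms and let $G$ be the distribution function of the noise. It is continuous, since two arms with equal scores tie with probability zero. The finite convex function

$$\mathbb E\big[\max_i(q_i+Z_i)-\max_iZ_i\big]=\int_{\mathbb R}\Big(G(t)^4-\prod_{i=1}^4G(t-q_i)\Big)dt$$

has gradient $p(q)$. It therefore differs from $V$ by a constant.

**Step 1 (Exchanging half a menu).** Let $c^*(x)=\max_{p\in[0,1]}(px-c(p))$. Call $u\in\mathbb R^2$ *balanced* if the maximizers in $c^*(u_1)$ and $c^*(u_2)$ sum to $1/2$. Every pair $(q_1,q_2)$ has a balanced translate: subtract from both scores a Lagrange multiplier of the symmetric menu $(q_1,q_2,q_1,q_2)$.

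If $u$ and $u'$ are balanced, their four maximizers form a probability vector. Hence

$$V(u,u')=c^*(u_1)+c^*(u_2)+c^*(u_1')+c^*(u_2').$$

Writing $H_u(t)=G(t-u_1)G(t-u_2)$, we obtain

$$0=2V(u,u')-V(u,u)-V(u',u')=\int_{\mathbb R}\big(H_u(t)-H_{u'}(t)\big)^2dt .$$

So $H_u$ is the same function for all balanced pairs.

**Step 2 (Gumbel noise).** Compare the balanced translates of $(0,-x)$ and $(0,0)$. This gives $G(t)G(t+x)=G(t-m_x)^2$ for some $m_x\in\mathbb R$. As $x\to\infty$, the left side tends to $G(t)$, so $m_x$ stays bounded. Passing to a subsequence gives $G(t)=G(t-m)^2$ for some $m$. The product of any two translates of $G$ is therefore a translate of $G$.

By induction, $G(t)^n=G(t-\beta_n)$ for every $n\ge1$. The sequence $\beta_n$ is strictly increasing and satisfies $\beta_{nk}=\beta_n+\beta_k$, so $\beta_n=\eta\log n$ with $\eta>0$. Then $G(t-\eta\log r)=G(t)^r$ for all rational $r>0$. By continuity, $G(t)=\exp(-Ce^{-t/\eta})$ for some $C>0$.

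**Step 3 (The regularizer).** We now have $V(q)=\eta\log\sum_ie^{q_i/\eta}$ up to a constant. By convex conjugacy, $f(p)=c(p)-\eta p\log p$ has a constant sum $\sum_if(p_i)$ on the simplex. Thus $f(x)+f(y)=f(x+y)+f(0)$ whenever $x,y\ge0$ and $x+y\le1$. Since $f$ is continuous, it is affine. ∎

### 4.2 A second pair on three arms

**Proposition 4.2 (Log-chi-square noise).** *Let $Z_i=\log Y_i^2$, where $Y_1,Y_2,Y_3$ are independent standard normals. On three arms, $Z$ represents*

$$c(p)=\int_0^p\log\tan\frac{\pi r}2\,dr .$$

*Proof.* Put $x_i=e^{q_i}$, $k_2=\sqrt{x_1/x_2}$ and $k_3=\sqrt{x_1/x_3}$. Arm 1 wins exactly when $|Y_2/Y_1|<k_2$ and $|Y_3/Y_1|<k_3$. The two ratios have joint density $(2\pi)^{-1}(1+y^2+z^2)^{-3/2}$. Integrating over the rectangle, the probability that arm 1 wins is

$$p_1=\frac2\pi\arctan\frac{k_2k_3}{\sqrt{1+k_2^2+k_3^2}}=\frac2\pi\arctan\frac{x_1}{\sqrt{x_1x_2+x_1x_3+x_2x_3}} .$$

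The last denominator is the same for every arm. So $q_i-c'(p_i)$ does not depend on $i$, which is the optimality condition for the strictly convex regularizer $c$. ∎

## 5 Discussion

### 5.1 Related foundations

Table 1 places the results among earlier work on exact representations.

**Table 1: Exact correspondences between regularizers and perturbations.**

| Work | Regularizer or axiom | Noise | Conclusion |
|---|---|---|---|
| Yellott (1977) | IIA | i.i.d. | Gumbel, for $K\ge3$ |
| Fudenberg et al. (2015) | Separable, with IIA | Not modeled | Shannon entropy |
| Hofbauer and Sandholm (2002) | Log-barrier | Any fixed law | Impossible for $K\ge4$ |
| Kim and Tewari (2019) | Tsallis | Any fixed law | Impossible for $K\ge4$ |
| Li et al. (2024) | Separable | Depends on the scores | Possible |
| Lee et al. (2025) | Tsallis, $K=2$ | i.i.d. | Tail type, assuming existence |
| Jain et al. (2026) | Quadratic | i.i.d. | Impossible for $K=2$ |
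| **Theorem 3.1** | **Tsallis, log-barrier** | **Independent** | **Possible exactly for $K=2$** |
| **Section 4** | **Separable** | **i.i.d.** | **Only Shannon, exactly for $K\ge4$** |

The first two rows assume IIA and then identify the noise or the regularizer. Theorem 4.1 shows that on four arms, having both an i.i.d. and a separable description already implies IIA.

On the probabilistic side, infinite divisibility of Fréchet laws is known from Bondesson (1992) for shape at most one, and from Bosch and Simon (2013) for the remaining shapes. The one-way crossing of the phase in Step 3 is a form of the level-crossing condition of Kwaśnicki (2020) and Kwaśnicki and Simon (2022). Establishing it for the Tukey lambda laws, and deducing their infinite divisibility, is to our knowledge new.

### 5.2 Limitations and open questions

**Sampling the noise.** By (11), the two-armed noise has the smooth density $\frac1\pi\int_0^\infty\cos(tx)\sqrt{\chi(t)}\,dt$. We do not have a closed form or an elementary sampler. Corollary 3.2 identifies two algorithms and gives no computational advantage over sampling the Tsallis policy directly.

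**Three arms.** Shannon entropy and the regularizer of Proposition 4.2 have i.i.d. representations on three arms, and the regularizers $c_a$ do not. We do not know whether these two examples are the only ones, up to scale and affine terms.

**Arm-dependent models.** Theorem 3.1(iii) allows each arm its own noise law. Theorem 4.1 assumes a common law and a common regularizer, which is what makes the integrand in its first step a square.

### 5.3 Conclusion

The two-armed Tsallis policy is exactly a perturbed leader with symmetric i.i.d. noise of Fréchet type, and the equivalence ends when a third arm is added. With a fourth arm, Shannon entropy and Gumbel noise are the only separable regularizer and i.i.d. perturbation that agree.
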